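# Convergence properties of monotone Markov chains driven by $k$-wise independent numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone Markov chain on a lattice, simulated from inputs which are only $k$-wise independent. If it has $N$ states and is run for $n$ steps, then up to an error $1/k$ its law lies stochastically between the laws of two true Markov chains, whose kernels differ from the intended one by $O(\log(nNk)/k)$. For real-valued monotone chains with mixing time $\tau$, we deduce that $k\approx\sqrt\tau$ suffices in Kolmogorov distance, and show that this is optimal up to logarithms. For reversible monotone chains on a finite lattice which move only between comparable states, we obtain bounds which do not involve the mixing time. For example, for a ferromagnetic Ising model with $d$ spins and bounded local fields, $k=O(d^2\log d)$ gives the long-run averages of increasing $[0,1]$-valued functions to any fixed accuracy, even when $\tau$ is exponential in $d$. The results extend to congruential generators with a random multiplier and a large enough prime modulus.

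## 1. Introduction.

Roberts, Rosenthal and Schwartz (1995) listed three ways in which a computer simulation departs from the Markov chain it is meant to follow: finite arithmetic, pseudo-random numbers, and approximate algorithms. The first and third replace the transition kernel $P$ by a nearby kernel, and a substantial perturbation theory now covers them (e.g. Breyer, Roberts and Rosenthal, 2001; Rudolf and Schweizer, 2018). The second has remained outside that theory, since the output of a pseudo-random simulation is not a Markov chain. It can nevertheless cause serious errors (Ferrenberg, Landau and Wong, 1992).

In this paper we show that, for monotone chains, pseudo-randomness can also be reduced to a small perturbation of the kernel. Our model is as follows. The exact and simulated chains start from the same state and satisfy

$$X_t=\phi_t(X_{t-1},U_t),\qquad \widetilde X_t=\phi_t(\widetilde X_{t-1},\widetilde U_t),\qquad 1\le t\le n. \tag{1}$$

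Here the $U_t$ are independent with law $\nu$, and $P_t(x,\cdot)$ is the law of $\phi_t(x,U_t)$. We drop the subscript when the chain is time-homogeneous. The inputs $\widetilde U_t$ are *$k$-wise independent* if each has law $\nu$ and any $k$ of them are independent. (The standard example is the sequence of values of a random polynomial of degree less than $k$, modulo a prime $p>n$; see Joffe, 1974.) More generally, we call them *nearly $k$-wise independent* if

$$\big\|\mathcal L(\widetilde U_t,\ t\in S)-\nu^{\otimes S}\big\|_{\rm var}\le(4n)^{-k}\qquad\text{whenever }|S|\le k. \tag{2}$$

We ask how large $k$ must be. A natural yardstick is the mixing time $\tau$, the least $t$ with $\sup_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\rm var}\le\frac12$. Consistency theorems for non-random inputs were proved by Chentsov (1967), Owen and Tribble (2005), and Chen, Dick and Owen (2011); see Owen (2026) for a survey. They require only consecutive inputs to be equidistributed, but over blocks long enough for the chain to forget its starting point. They therefore give no information when $k$ is much smaller than $\tau$. Murray and Elliott (2012) instead modify the sampler to tolerate dependent inputs.

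In computer science, specially constructed generators with short seeds are known for all finite-state computations (Nisan, 1992), and for monotone ones (Meka and Zuckerman, 2013; Doron et al., 2021). Bounded independence alone is known to suffice for certain classes of functions, such as halfspaces (Diakonikolas et al., 2010) and bounded-depth circuits (Braverman, 2010); see also Benjamini, Gurel-Gurevich and Peled (2012). For general finite-state computations it suffices once truly random noise is added (Haramaty, Lee and Viola, 2018; Forbes and Kelley, 2018).

Our first result (Proposition 1) is a three-state Metropolis algorithm for which $k$ must be of order $\tau$. Some hypothesis on $\phi_t$ is thus needed. We call the chain *monotone* if

(i) its state space $\mathcal X$ is partially ordered, and each map $\phi_t(\cdot,u)$ preserves the order;

(ii) any two possible next states $\phi_t(x,u)$ and $\phi_t(x,u')$ have a least upper bound $\vee$ and a greatest lower bound $\wedge$.

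Condition (ii) is automatic in a lattice. The class includes every stochastically monotone chain on $\mathbf R$ simulated by inversion, and the heat-bath samplers for ferromagnets studied by Propp and Wilson (1996).

For $0\le\epsilon\le1$, define two perturbations of $P_t$ by

$$P_t^+(x,\cdot)=(1-\epsilon)P_t(x,\cdot)+\epsilon\,\mathcal L(Y\vee Y'),\qquad P_t^-(x,\cdot)=(1-\epsilon)P_t(x,\cdot)+\epsilon\,\mathcal L(Y\wedge Y'), \tag{3}$$

where $Y$ and $Y'$ are independent draws from $P_t(x,\cdot)$. Our main result (Theorems 4 and 5) places the simulated monotone chain stochastically between these two Markov chains, up to an error $1/k$. It suffices to take $\epsilon$ of order $\log(nNk)/k$ if there are $N$ states, and of order $\log(nk)/k$ if $\mathcal X\subseteq\mathbf R$. No ergodicity is assumed.

We draw two consequences. First, if the possible next states from each $x$ are totally ordered, then the error in the probability of an increasing event is $O(\sqrt n\log(nNk)/k)$. For real-valued monotone chains it is at most $\sqrt\tau/k$ up to logarithms, uniformly in $n$. Examples show that the first bound, and the threshold $k\approx\sqrt\tau$, are sharp up to logarithms. Second, for reversible monotone chains on a finite lattice which move only between comparable states, the mixing time disappears from the bound (Theorem 11). For low-temperature Ising ferromagnets with bounded local fields, a polynomial $k$ thus suffices where the mixing time may be exponential. We know of no earlier guarantee of this kind.

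The main tool is the decomposition of Forbes and Kelley (2018), and our treatment of real-valued chains uses the rounding device of Meka and Zuckerman (2013). The new step is a form of noise which obscures the inputs and yet can push a monotone chain in only one direction. This noise is then needed only in the proof, and not in the simulation.

Section 2 gives the three-state example, and Section 3 the estimate for noisy inputs. Section 4 proves the comparison with (3). Section 5 treats the square-root bounds and their sharpness, Section 6 reversible chains, and Section 7 congruential generators. Throughout, $k\ge2$, all maps are measurable, and $C$ and $c$ are positive absolute constants which may change from line to line.

## 2. An example of how a generator can mislead.

The following example is based on the familiar fact that fixing the parity of more than $k$ fair bits leaves them $k$-wise independent.

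**Proposition 1.** *For each $k$ there is a reversible chain (1) on $\{0,1,2\}$, with uniform stationary distribution and $\tau\le100(k+1)$, and a $k$-wise independent input sequence, such that almost surely*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbf 1(\widetilde X_t=2)\le0.01.$$

**Proof.** Let $\theta=1/(100(k+1))$. With probability $\theta$ the input is a symbol $*$, which exchanges states 1 and 2. Otherwise it is a fair bit, which exchanges states 0 and 1 if it equals one. Then $P$ is symmetric, and $P(x,1)\ge\theta$ for all $x$, so $\tau\le1/\theta$.

To construct the inputs, first place the symbols $*$ independently. They divide time into gaps, possibly empty, which we fill with bits from left to right. If a gap is longer than $k$, and the chain enters it in state 0 or 1, choose its bits uniformly among the strings which leave the chain in state 0. Fill all other gaps uniformly. In the first case only a parity is prescribed. Hence, given the positions of the $*$'s and the earlier gaps, any $k$ bits of a gap are independent and fair. The whole sequence is therefore $k$-wise independent.

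State 2 can now be entered only at a $*$ which ends a gap of length at most $k$, and it is left at the next $*$. The gap lengths are i.i.d. By the strong law, the upper frequency of state 2 is at most the probability that a gap has length at most $k$, which is at most $(k+1)\theta$. ∎

**Remark.** This kernel $P$ is stochastically monotone. If it is simulated by inversion instead, then Theorem 11 bounds the long-run error by $C(\log k)/k$ for all $k$-wise independent inputs. Robustness thus depends on the update function, and not only on the kernel.

## 3. Robustness of finite-state computations under noisy inputs.

We first define the noise. From an input $u$, form a random pair $W=(A,B)$ equal to

$$(u,u),\quad(u,U'),\quad(U',u)\qquad\text{with probabilities}\qquad1-\epsilon,\quad\epsilon/2,\quad\epsilon/2,$$

where $U'$ is a fresh draw from $\nu$. The input is always one member of the pair, but occasionally we cannot tell which. Applying this independently at each time produces pairs $W_t$ from the $U_t$, and $\widetilde W_t$ from the $\widetilde U_t$.

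Let $\nu_\epsilon$ be the law of $W_t$. For bounded $f$, let $Tf(u)$ be the expectation of $f(W)$ given the input $u$. Set $\rho=(1-\epsilon/2)^{1/2}$.

**Lemma 2.** *If $f$ has mean zero under $\nu_\epsilon$, then $Tf$ has mean zero under $\nu$, and $\|Tf\|_{L^2(\nu)}\le\rho\,\|f\|_{L^2(\nu_\epsilon)}$.*

**Proof.** The first claim is immediate. Put $\psi=Tf$. From the definition of $W$,

$$\|\psi\|^2=\mathbf E\big[\psi(U)f(W)\big]=\mathbf E\Big[\frac{\psi(A)+\psi(B)}2\,f(W)\Big].$$

Since $\psi$ has mean zero, the fraction has second moment $(1-\epsilon)\|\psi\|^2+\frac\epsilon2\|\psi\|^2=\rho^2\|\psi\|^2$. Now apply Cauchy–Schwarz. ∎

The next lemma adapts the argument of Forbes and Kelley (2018) to this noise and to general input spaces. It involves no order structure.

**Lemma 3.** *Let $Z_t=\psi_t(Z_{t-1},W_t)$ and $\widetilde Z_t=\psi_t(\widetilde Z_{t-1},\widetilde W_t)$, both started from $z_0$. Suppose that at each time the recursion can take at most $N$ values, whatever its inputs, and that (2) holds. Then for every $[0,1]$-valued function $g$,*

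$$\big|\mathbf Eg(\widetilde Z_n)-\mathbf Eg(Z_n)\big|\le3n\sqrt N\,e^{-\epsilon k/12}.$$

**Proof.** Put $m=\lfloor k/2\rfloor$ and $\delta=(4n)^{-k}$. For each value $z$ possible at time $t-1$, let $G_{t,z}(w_t,\dots,w_n)$ be the final value of $g$ when the recursion is continued from $z$. Let $E_i$ denote integration of $w_i$ against $\nu_\epsilon$. For $S\subseteq\{t,\dots,n\}$ define the Hoeffding component

$$G_{t,z}^S=\prod_{i\in S}(I-E_i)\prod_{i\ge t,\ i\notin S}E_i\ G_{t,z}.$$

It depends only on the coordinates in $S$, has mean zero in each of them, and is bounded by $2^{|S|}$. The components are orthogonal under the product measure, and they sum to $G_{t,z}$ at every point. Write $G=G_{1,z_0}$, and

$$F_{t,z}=\sum_{S\subseteq\{t,\dots,n\}:\ t\in S,\ |S|=m}G^S_{t,z}.$$

We claim that, at every point,

$$G=\sum_{|S|<m}G^S+\sum_{t=1}^nF_{t,z_{t-1}}, \tag{4}$$

where $z_{t-1}$ is the state produced by $w_1,\dots,w_{t-1}$. To see this, group the sets with $|S|\ge m$ according to the set $S'$ of their $m$ largest elements, and let $t=\min S'$. Within a group, $S\cap\{1,\dots,t-1\}$ is arbitrary, so the operators on those coordinates sum to the identity. The group therefore contributes $G^{S'}_{t,z_{t-1}}$, which proves (4).

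We evaluate (4) at $\widetilde W$ and take expectations. The term $S=\emptyset$ equals $\mathbf Eg(Z_n)$. There are at most $n^{m-1}$ other terms in the first sum, and by (2) each has expectation at most $2^m\delta$ in absolute value. Together they contribute at most $2^{-m}\le\rho^m$.

For the second sum, condition on all of $\widetilde U$ and on the noise before time $t$. This determines $\widetilde Z_{t-1}$. Averaging over the remaining noise replaces $F_{t,z}$ by $\mathbf TF_{t,z}$, where $\mathbf T$ applies $T$ in each coordinate. Hence

$$\big|\mathbf EF_{t,\widetilde Z_{t-1}}(\widetilde W)\big|\le\mathbf E\max_z\big|\mathbf TF_{t,z}(\widetilde U)\big|\le\Big(\sum_z\mathbf E\big[(\mathbf TF_{t,z})(\widetilde U)^2\big]\Big)^{1/2}. \tag{5}$$

Each square is a sum of at most $n^{2m}$ terms, each bounded by $4^m$ and involving at most $k$ inputs. Replacing $\widetilde U$ by $U$ thus changes its expectation by at most $2\delta(2n)^{2m}\le2\rho^{2m}$.

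Under independent inputs, Lemma 2 shows that $\mathbf TG^S_{t,z}$ has mean zero in each coordinate of $S$. These functions are therefore orthogonal for different $S$. Since operator norms multiply under Hilbert tensor products, Lemma 2 also gives $\|\mathbf TG^S_{t,z}\|\le\rho^{|S|}\|G^S_{t,z}\|$. Consequently

$$\mathbf E\big[(\mathbf TF_{t,z})(U)^2\big]\le\rho^{2m}\|G_{t,z}\|^2\le\rho^{2m}.$$

So (5) is at most $\sqrt{3N}\rho^m$, and the total error is at most $(1+n\sqrt{3N})\rho^m$. Finally, $\rho^m\le e^{-\epsilon m/4}$ and $m\ge k/3$. ∎

## 4. Robustness of monotone chains under pseudo-randomness.

We now use monotonicity to remove the noise. For a pair $w=(a,b)$, set

$$\phi_t^+(x,w)=\phi_t(x,a)\vee\phi_t(x,b),\qquad\phi_t^-(x,w)=\phi_t(x,a)\wedge\phi_t(x,b).$$

These maps preserve the order. Let $X^\pm_t$ be the resulting processes driven by the $W_t$, and $\widetilde X_t^\pm$ those driven by the $\widetilde W_t$, all started from the initial state $x_0$ of (1). Then $X^\pm$ are Markov chains with the kernels (3).

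**Theorem 4.** *Let the chain (1) be monotone, and let (2) hold. Suppose that each of the recursions $\phi^+$ and $\phi^-$ can reach at most $N$ states at any given time, as is the case if $|\mathcal X|=N$. Then for all $0\le\epsilon\le1$ and all increasing $g:\mathcal X\to[0,1]$,*

$$\mathbf Eg(X_n^-)-\Delta\ \le\ \mathbf Eg(\widetilde X_n)\ \le\ \mathbf Eg(X_n^+)+\Delta, \tag{6}$$

*where $\Delta=3n\sqrt N\,e^{-\epsilon k/12}$.*

**Proof.** Suppose $\widetilde X_{t-1}\le\widetilde X^+_{t-1}$. Since $\widetilde U_t$ is a member of the pair $\widetilde W_t$,

$$\widetilde X_t\le\phi_t(\widetilde X^+_{t-1},\widetilde U_t)\le\widetilde X_t^+.$$

The same reasoning applies from below, and to the exact chain. By induction,

$$\widetilde X_t^-\le\widetilde X_t\le\widetilde X_t^+\quad\text{and}\quad X_t^-\le X_t\le X_t^+\qquad\text{for all }t. \tag{7}$$

Thus $\mathbf Eg(\widetilde X_n)$ lies between $\mathbf Eg(\widetilde X^-_n)$ and $\mathbf Eg(\widetilde X^+_n)$. Apply Lemma 3 to each of these. ∎

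On the real line the number of states plays no part.

**Theorem 5.** *Let the chain (1) be monotone on a Borel set $\mathcal X\subseteq\mathbf R$ with its usual order, and let (2) hold. Then (6) holds with $\Delta=8n\,e^{-\epsilon k/18}$.*

**Proof.** We prove the upper bound. The lower bound follows on reversing the order and replacing $g$ by $1-g$.

Let $q_n=g$ and $q_{t-1}=P_t^+q_t$. These functions are increasing, and $q_0(x_0)=\mathbf Eg(X_n^+)$. For a positive integer $M$, define a recursion on $\{0,\dots,M\}$ by $z_0=\lceil Mq_0(x_0)\rceil$ and

$$\psi_t(j,w)=\max\big\{\lceil Mq_t(\phi_t^+(x,w))\rceil\ :\ q_{t-1}(x)\le j/M\big\},$$

where an empty maximum is zero. By induction, $q_t(\widetilde X_t^+)\le\widetilde Z_t/M$ for all $t$.

If the set $\{x:q_{t-1}(x)\le j/M\}$ is non-empty, it contains a non-decreasing sequence $x_i$ which eventually dominates each of its points. Then $\psi_t(j,w)$ is the increasing limit of $\lceil Mq_t(\phi_t^+(x_i,w))\rceil$. Hence it is measurable, and

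$$\mathbf E\psi_t(j,W_t)\le\sup_i\,Mq_{t-1}(x_i)+1\le j+1.$$

It follows that $\mathbf EZ_n\le Mq_0(x_0)+n+1$. By (7) and Lemma 3,

$$\mathbf Eg(\widetilde X_n)\le\frac{\mathbf E\widetilde Z_n}M\le\mathbf Eg(X_n^+)+\frac{n+1}M+3n\sqrt{M+1}\,e^{-\epsilon k/12}.$$

Take $M=\lceil e^{\epsilon k/18}\rceil$. ∎

**Remark.** Rounding each coordinate to a grid, and clipping it to a finite range, both preserve order. Theorem 4 therefore applies to a monotone chain on $\mathbf R^d$ which has first been rounded and clipped. It compares the pseudo-random run with perturbations of the rounded kernel.

## 5. The amount of independence required.

Write $\|\mu-\mu'\|_\uparrow$ for the supremum of $|\mu(g)-\mu'(g)|$ over increasing $g:\mathcal X\to[0,1]$. On $\mathbf R$ this is the Kolmogorov distance.

**Theorem 6.** *Let the chain (1) be monotone, and let (2) hold.*

*(a) Suppose that at most $N$ states can be reached at any given time, and that for each $t$ and $x$ the possible next states $\phi_t(x,u)$ are totally ordered. Then*

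$$\|\mathcal L(\widetilde X_n)-\mathcal L(X_n)\|_\uparrow\le C\,\frac{\sqrt n\,\log(nNk)}k.$$

*(b) If instead $\mathcal X\subseteq\mathbf R$, the same bound holds with $N$ omitted.*

**Proof.** In both cases each of $Y\vee Y'$ and $Y\wedge Y'$ equals $Y$ or $Y'$, so

$$(1-\epsilon)P_t\le P_t^\pm\le(1+\epsilon)P_t.$$

Relative entropy is bounded by $\chi^2$-divergence, so the relative entropy of $P_t^\pm(x,\cdot)$ with respect to $P_t(x,\cdot)$ is at most $\epsilon^2$. The chain rule and Pinsker's inequality give $\|\mathcal L(X_n^\pm)-\mathcal L(X_n)\|_{\rm var}\le\epsilon\sqrt{n/2}$.

Now choose $\epsilon$ in Theorem 4 or 5 so that $\Delta=1/k$. If this requires $\epsilon>1$, the stated bound is trivial. ∎

**Corollary 7.** *Let (1) be a time-homogeneous monotone chain on $\mathcal X\subseteq\mathbf R$ with mixing time $\tau<\infty$, and let (2) hold. Then, for every $n$,*

$$\|\mathcal L(\widetilde X_n)-\mathcal L(X_n)\|_\uparrow\le C\,\frac{\sqrt\tau\,\log^{3/2}(\tau k)}k.$$

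**Proof.** Let $\ell=\tau\lceil\log_2k\rceil$. For $n\le\ell$, use Theorem 6(b). For $n>\ell$, start a second copy from a fixed state $x$ at time $n-\ell$, with the same inputs. It dominates the first whenever $\widetilde X_{n-\ell}\le x$. Hence, for increasing $g$ with values in $[0,1]$,

$$\mathbf Eg(\widetilde X_n)\le\mathbf P(\widetilde X_{n-\ell}>x)+P^\ell g(x)+C\sqrt\ell\,\log(\ell k)/k.$$

By the choice of $\ell$, we have $P^\ell g(x)\le\mathbf Eg(X_n)+1/k$. The first term can be made arbitrarily small by the choice of $x$. The lower bound is symmetric. ∎

The next example shows that the square root cannot be improved. In it, the generator conspires with roundoff error.

**Proposition 8.** *For each $k$ there is a time-homogeneous monotone chain on $\mathbf Z$, with stationary distribution $\pi$ and $\tau\le16(k+1)^2$, and a $k$-wise independent input sequence, such that*

$$\liminf_{n\to\infty}\|\mathcal L(\widetilde X_n)-\pi\|_\uparrow\ge10^{-3}.$$

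**Proof.** Let $M=4(k+1)$. Each step is one of three types:

- a *move* $x\mapsto x+\xi-\xi'$, where $\xi$ and $\xi'$ are independent fair bits, with probability $1-1/M$;
- a *rounding* $x\mapsto2\lfloor x/2\rfloor$, with probability $1/M-1/M^2$;
- a *reset* $x\mapsto0$, with probability $1/M^2$.

The chain is monotone, and the resets give $\tau\le M^2$.

The generator chooses the types independently. In each maximal run of more than $k$ moves, it conditions the bits to have an even sum. The resulting inputs are $k$-wise independent. Since the initial state is forgotten at the first reset, we may take both input sequences to be two-sided and stationary.

In either case the current state is $Y-R$. Here $Y$ is the sum of the moves since the last reset, and $R$ counts the roundings since then which followed a run of moves with odd sum. Pairwise independence of the bits, given the types, yields $\mathbf EY=0$ and $\mathbf EY^2\le M^2/2$. The number of roundings since the last reset is geometric, with mean $M-1$ and second moment at most $2M^2$. So the state has second moment at most $5M^2$.

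The run before a given rounding is non-empty with probability $1-1/M$, and has length at most $k$ with probability at most $1/4$. Hence $\mathbf ER=(M-1)(1-1/M)/2$ under independent inputs, while $\mathbf ER\le(M-1)/8$ under the generator. Since $M\ge12$, the two means differ by at least $3M/10$.

Clipping the state to $[-a,a]$ changes each mean by at most $5M^2/a$. If $D$ is the distance between the two laws, it follows that $3M/10\le2aD+10M^2/a$. Take $a=100M$. ∎

Replacing the parity check by a linear code shows that the factor $\log N$ in Theorem 6(a) is also needed.

**Proposition 9.** *Let $1\le s\le k$ and $n\ge20k$. There is a chain satisfying the hypotheses of Theorem 6(a) with $N=(n+1)2^s$, and a sequence of $k$-wise independent fair bits, such that*

$$\|\mathcal L(\widetilde X_n)-\mathcal L(X_n)\|_\uparrow\ge c\,\min\Big(1,\ \frac{s\sqrt n}{k\log k}\Big).$$

**Proof.** A Hamming ball of radius $k$ in $\mathbf F_2^{10k}$ has fewer than $2^{5k}$ points. The greedy construction therefore gives a linear code of length $10k$, dimension $s$, and minimum weight greater than $k$. Write each codeword twice, and let $K$ be an $s\times m$ generator matrix of the result, where $m=20k$. A uniform element of $\ker K$ has $k$-wise independent bits. Since the rows of $K$ have even weight, $\ker K$ contains the all-ones word.

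For $\sigma\in\mathbf F_2^s$, let $\|\sigma\|$ be the least weight of a word $v$ with $Kv=\sigma$. Order $\mathbf Z\times\mathbf F_2^s$ by

$$(y,\sigma)\le(y',\sigma')\iff\|\sigma-\sigma'\|\le y'-y.$$

The chain starts at $(0,0)$, runs for $b=\lfloor n/m\rfloor$ blocks of length $m$, and then stays fixed. At the $i$th step of a block, the input bit $u$ adds $(u,uK_i)$ to the state, where $K_i$ is the $i$th column of $K$. The last step of each block is followed by the rounding $(y,\sigma)\mapsto(y-\|\sigma\|,0)$. All these maps preserve the order, and the outcomes for $u=0$ and $u=1$ are comparable. Reachable states have $0\le y\le n$.

The final value of $y$ is $bm/2+Y-R$, where $Y$ is the centred sum of the bits used, and $R$ is the total lost in rounding. Let $g$ be the increasing function of $y$ which rises linearly from 0 to 1 on the interval $bm/2\pm2\sqrt n$.

The generator draws each block independently and uniformly from $\ker K$, and any remaining bits independently. Then $R=0$ and $Y$ is symmetric, so $\mathbf Eg(\widetilde X_n)=1/2$.

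Under independent inputs $Y$ is again symmetric, and $\mathbf P(|Y|\le\sqrt n)\ge3/4$. The block syndromes $\sigma$ are independent and uniform. Let $j=1+\lfloor(s-1)/\log_2(m+1)\rfloor$. At most $(m+1)^{j-1}\le2^{s-1}$ syndromes have norm less than $j$, so $\mathbf P(R\ge jb/2)\ge1/2$. Therefore

$$\tfrac12-\mathbf Eg(X_n)=\mathbf E\big[g(\tfrac{bm}2+Y)-g(\tfrac{bm}2+Y-R)\big]\ge\frac14\cdot\frac{\min(jb/2,\sqrt n)}{4\sqrt n}.$$

Since $b\ge n/(40k)$ and $j\ge cs/\log k$, the result follows. ∎

## 6. Robustness of long-run averages for reversible chains.

For reversible chains we can do much better, because the perturbations (3) act like a weak external field. In this section we make the following assumptions.

**(R)** $\mathcal X$ is a finite lattice with $N\ge2$ elements. The chain is time-homogeneous, monotone, irreducible, and reversible with respect to $\pi$. Also, $P(x,y)>0$ only if $x$ and $y$ are comparable.

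Let $r(x)$ be the number of steps in a longest strictly increasing sequence ending at $x$, and let $H=\max r$ be the height of the lattice. Let $\kappa$ be the smallest non-zero entry of $P$.

**Lemma 10.** *Assume (R), and let $\epsilon\le1/2$. Put $\lambda=1+6\epsilon$, and let $\mu$ be the probability measure proportional to $\pi(x)\lambda^{r(x)}$. Then $\|\mu-\pi\|_{\rm var}\le6\epsilon H$, and*

$$\mu\big((P^+)^tg\big)\le\mu(g)$$

*for all $t\ge0$ and all increasing $g$.*

**Proof.** The first claim follows from $\mu\ge\lambda^{-H}\pi$. Since $P^+$ preserves increasing functions, it suffices to prove the second for $t=1$.

Let $Q$ be the kernel of the update $x\mapsto x\vee\phi(x,U)$. If $y=x\vee\phi(x,a)$, then monotonicity gives $\phi(x,a)\vee\phi(x,b)\le y\vee\phi(y,b)$. Hence

$$P^+g\le(1-\epsilon)Pg+\epsilon Q^2g. \tag{8}$$

Since all moves are between comparable states,

$$Qg(x)-g(x)=\sum_{y>x}P(x,y)\big(g(y)-g(x)\big)\ge0.$$

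Write $\mathcal E=\mu(Qg-g)$. For $x<y$, reversibility gives $\mu(y)P(y,x)\ge\lambda\,\mu(x)P(x,y)$. This has two consequences. First, pairing each move with its reverse,

$$\mu(Pg-g)\le-(\lambda-1)\,\mathcal E.$$

Second, $\mu Q(y)\le\mu(y)+\sum_{x<y}\mu(x)P(x,y)\le2\mu(y)$, so that

$$\mu(Q^2g-g)=(\mu Q+\mu)(Qg-g)\le3\mathcal E.$$

By (8), $\mu(P^+g-g)\le\big(3\epsilon-6\epsilon(1-\epsilon)\big)\mathcal E\le0$. ∎

Reversing the order gives the corresponding statement for $P^-$, with the same $H$. Write

$$A_n(g)=\frac1n\sum_{t=1}^ng(X_t),\qquad\widetilde A_n(g)=\frac1n\sum_{t=1}^ng(\widetilde X_t).$$

**Theorem 11.** *Assume (R) and (2).*

*(a) Let $n\ge n_0=\lceil k^2H(2/\kappa)^H\rceil$, and put*

$$\eta=C\,\frac{H\big(H\log(2/\kappa)+\log k\big)}k.$$

*Then, for any initial state and any increasing $g:\mathcal X\to[0,1]$,*

$$\mathbf E\big|\widetilde A_n(g)-\pi(g)\big|\le\eta\qquad\text{and}\qquad\big|\mathbf Eg(\widetilde X_n)-\pi(g)\big|\le\eta.$$

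*Moreover $\|\mathcal L(\widetilde X_n)-\pi\|_{\rm var}\le(2H+1)\eta$.*

*(b) Let the initial state be drawn from $\pi$, independently of the inputs, and let $n$ be arbitrary. If $g$ is the indicator of an increasing event, then*

$$\mathbf E\big|\widetilde A_n(g)-\pi(g)\big|\le\mathbf E\big|A_n(g)-\pi(g)\big|+C\,\frac{H\log(nNk)}k.$$

*Also, for any times $t_1,\dots,t_j\le n$,*

$$\big\|\mathcal L(\widetilde X_{t_1},\dots,\widetilde X_{t_j})-\mathcal L(X_{t_1},\dots,X_{t_j})\big\|_{\rm var}\le C\,\frac{j^2H^2\log(nNk)}k.$$

**Proof.** In each application of Lemma 3 we choose $\epsilon$ to make its error term at most $1/k$. We may assume $\epsilon\le1/2$, since otherwise the claimed bound is trivial.

(a) Let $\hat0$ and $\hat1$ be the least and greatest states. Every $x\ne\hat0$ has a strictly downward move. Otherwise, by monotonicity, the set $\{y\ge x\}$ would be closed, contradicting irreducibility. Some state moves to $\hat0$, so by monotonicity $P(\hat0,\hat0)>0$. Hence $P^H(x,\hat0)\ge\kappa^H$ for all $x$. By reversibility every $P^H(\hat0,x)$ is positive, and so at least $\kappa^H$. Thus $N\le\kappa^{-H}$.

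Since $P^+\ge P/2$, we have $(P^+)^H(x,\hat0)\ge\alpha$, where $\alpha=(\kappa/2)^H$. So $P^+$ has a unique stationary distribution $\pi^+$, and

$$\|(P^+)^t(x,\cdot)-\pi^+\|_{\rm var}\le(1-\alpha)^{\lfloor t/H\rfloor}. \tag{9}$$

Letting $t\to\infty$ in Lemma 10 gives $\pi^+(g)\le\pi(g)+6\epsilon H$.

Every increasing $g$ with values in $[0,1]$ is a mixture of indicators of increasing events, so we may take $g$ to be such an indicator. Divide the run into blocks with lengths between $n_0$ and $2n_0$. In a block of length $\ell$, restart the upper chain from $\hat1$. By (7) it dominates $\widetilde X$ throughout the block, whatever has happened before.

Under independent inputs, (9) shows that the block average of $g$ along the upper chain has mean squared deviation from $\pi^+(g)$ at most

$$\frac2\ell\sum_{i\ge0}(1-\alpha)^{\lfloor i/H\rfloor}=\frac{2H}{\alpha\ell}\le\frac2{k^2}.$$

Apply Lemma 3 to the upper chain together with its running sum of $g$, a recursion with at most $N(2n_0+1)$ values. As the final function take the positive part of the block average minus $\pi^+(g)$. The lemma's error is at most $1/k$ for $\epsilon=C(H\log(2/\kappa)+\log k)/k$. Combining the blocks by convexity,

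$$\mathbf E\big(\widetilde A_n(g)-\pi(g)\big)_+\le6\epsilon H+(\sqrt2+1)/k.$$

The negative part is bounded in the same way, using $P^-$.

For the law at time $n$, restart the upper and lower chains from $\hat1$ and $\hat0$ at time $n-n_0$. Then apply Theorem 4 and (9), whose right side is at most $1/k$ at $t=n_0$. Finally, any indicator $\mathbf 1_B$ is the difference of the increasing functions $\mathbf 1_B+r$ and $r$. These take values in $[0,H+1]$ and $[0,H]$, which gives the total variation bound.

(b) By Lemma 10, for all $t$ and all increasing $f:\mathcal X\to[0,1]$,

$$\mathbf Ef(X_t^+)\le\pi(f)+12\epsilon H,\qquad\mathbf Ef(X_t^-)\ge\pi(f)-12\epsilon H. \tag{10}$$

Let $A_n^+(g)$ be the average along $X^+$. By (7) and (10), $A_n^+(g)-A_n(g)$ is non-negative, with mean at most $12\epsilon H$. Condition on the initial state and apply Lemma 3 with a running sum, taking $\epsilon=C\log(nNk)/k$. This gives

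$$\mathbf E\big(\widetilde A_n(g)-\pi(g)\big)_+\le\mathbf E\big(A^+_n(g)-\pi(g)\big)_++\frac1k\le\mathbf E\big(A_n(g)-\pi(g)\big)_++12\epsilon H+\frac1k.$$

Adding the symmetric bound proves the first claim.

For the second claim, use the recursion which holds the current pair $(X^-_t,X^+_t)$ and records its values at $t_1,\dots,t_j$. It has at most $N^{2j+2}$ values, so we take $\epsilon=Cj\log(nNk)/k$. Given $B\subseteq\mathcal X^j$, consider the event that the upper and lower chains agree at all $j$ times, with values forming a point of $B$. Applying Lemma 3 to this event and using (7),

$$\mathbf P\big((\widetilde X_{t_i})_i\in B\big)\ge\mathbf P\big((X_{t_i})_i\in B\big)-\sum_{i=1}^j\mathbf P(X^-_{t_i}\ne X^+_{t_i})-\frac1k.$$

By (10), $\mathbf P(X_t^-\ne X_t^+)\le\mathbf E\,[r(X_t^+)-r(X_t^-)]\le24\epsilon H^2$. This completes the proof. ∎

Our main example is the ferromagnetic Ising model on $\{-1,1\}^d$,

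$$\pi(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad J_{ij}=J_{ji}\ge0,\qquad\max_i\Big(\sum_{j\ne i}J_{ij}+|h_i|\Big)\le L. \tag{11}$$

The random-scan heat-bath update uses one uniform number $u\in[0,1)$. It selects the site $i=\lfloor du\rfloor+1$. It sets $x_i=1$ if the fractional part of $du$ is less than $\pi(x_i=1\mid x_j,\ j\ne i)$, and sets $x_i=-1$ otherwise.

**Corollary 12.** *For each $L$ there is a constant $C_L$ with the following property. Consider the heat-bath chain for (11), from any initial state. Let $0<\eta<1$, and let the inputs be nearly $k$-wise independent, with*

$$k=\big\lceil C_L\,\eta^{-1}d^2\log(2d/\eta)\big\rceil.$$

*Then $\mathbf E|\widetilde A_n(g)-\pi(g)|\le\eta$ for all increasing $g$ with values in $[0,1]$, provided $n\ge n_0$. Here $n_0$ is as in Theorem 11, and $\log n_0=O_L(d\log(2d/\eta))$.*

**Proof.** Condition (R) holds with $H=d$ and $\kappa\ge e^{-2L}/(2d)$. Apply Theorem 11(a). ∎

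**Remark.** No high-temperature condition is imposed. For $J_{ij}=\beta/d$ with $\beta>1$ and $h=0$, the mixing time is exponential in $d$ (Levin and Peres, 2017, Theorem 15.3). The proportion of time spent in each phase is then decided by exponentially rare transitions, and polynomial independence still gets it right. We do not know whether the power $d^2$ is optimal.

## 7. Congruential generators.

We allowed the small error in (2) in order to include the multiplicative congruential generator

$$y_t=a\,y_{t-1}\bmod p. \tag{12}$$

Suppose that $[0,1)$ is divided into $R$ intervals, and that the update depends on its uniform number only through the interval containing it. We may then take $\widetilde U_t$ to be the interval containing $y_t/p$, and $\nu$ to be the distribution given by the interval lengths. The following estimate is standard in kind; compare the powering construction of Alon et al. (1992).

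**Proposition 13.** *Let $p$ be prime, and let $a$ and $y_0$ be independent and uniform modulo $p$. Then (2) holds if*

$$p\ge2n\big(4nR(2+\log p)\big)^k,$$

*and in particular if $\log p\ge Ck\log(nRk)$.*

**Proof.** Fix distinct times $t_1,\dots,t_j\le n$ with $j\le k$. For any non-zero $v\in(\mathbf Z/p\mathbf Z)^j$, averaging over $y_0$ gives

$$\mathbf E\exp\Big(\frac{2\pi\mathrm i}p\sum_lv_ly_{t_l}\Big)=\mathbf P\Big(\sum_lv_la^{t_l}\equiv0\Big)\le\frac np,$$

since a non-zero polynomial of degree at most $n$ has at most $n$ roots.

The indicator of an interval of residues has Fourier coefficient at most $1/(2|\xi|)$ in absolute value at each frequency $1\le|\xi|\le p/2$. The absolute values of all its coefficients therefore sum to at most $2+\log p$. Also, the proportion of the points $y/p$ lying in a subinterval of $[0,1)$ is within $1/p$ of its length.

Hence each of the at most $R^k$ outcomes has probability within $\big(n(2+\log p)^k+k\big)/p$ of its probability under $\nu^{\otimes j}$. The total variation distance is thus at most $2n(R(2+\log p))^k/p$, which gives (2). ∎

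**Corollary 14.** *Let $k$ and $n\ge n_0$ be as in Corollary 12. Its conclusion holds for the generator (12), with random multiplier and seed, whenever $p$ is prime and $\log p\ge Ck\log n$. For $n=n_0$, a modulus of $O_L\big(\eta^{-1}d^3\log^2(2d/\eta)\big)$ bits suffices.*

**Proof.** The heat-bath update has $R\le d\,2^d$, and both $R$ and $k$ are at most $n_0$. Apply Proposition 13. ∎

**Remark.** By Markov's inequality, Corollary 14 implies that for each such $g$ a single deterministic run is accurate to within $\sqrt\eta$, for all but a fraction $\sqrt\eta$ of the pairs $(a,y_0)$. It does not certify any particular multiplier, and the moduli it requires are much larger than those in ordinary use. Nisan's generator achieves a shorter seed. The point here is that the classical generator, with a modulus of polynomially many bits, remains valid over an exponentially long run.

## REFERENCES

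N. Alon, O. Goldreich, J. Håstad and R. Peralta (1992), Simple constructions of almost $k$-wise independent random variables. Random Structures Algorithms **3**, 289–304.

I. Benjamini, O. Gurel-Gurevich and R. Peled (2012), On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

M. Braverman (2010), Polylogarithmic independence fools $AC^0$ circuits. J. ACM **57**, no. 5.

L. Breyer, G.O. Roberts and J.S. Rosenthal (2001), A note on geometric ergodicity and floating-point roundoff error. Statist. Probab. Lett. **53**, 123–127.

S. Chen, J. Dick and A.B. Owen (2011), Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. Ann. Statist. **39**, 673–701.

N.N. Chentsov (1967), Pseudorandom numbers for modelling Markov chains. USSR Comput. Math. Math. Phys. **7**, 218–233.

I. Diakonikolas, P. Gopalan, R. Jaiswal, R.A. Servedio and E. Viola (2010), Bounded independence fools halfspaces. SIAM J. Comput. **39**, 3441–3462.

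D. Doron, R. Meka, O. Reingold, A. Tal and S. Vadhan (2021), Pseudorandom generators for read-once monotone branching programs. Proc. APPROX/RANDOM 2021.

A.M. Ferrenberg, D.P. Landau and Y.J. Wong (1992), Monte Carlo simulations: hidden errors from "good" random number generators. Phys. Rev. Lett. **69**, 3382–3384.

M.A. Forbes and Z. Kelley (2018), Pseudorandom generators for read-once branching programs, in any order. Proc. 59th IEEE FOCS, 946–955.

E. Haramaty, C.H. Lee and E. Viola (2018), Bounded independence plus noise fools products. SIAM J. Comput. **47**, 493–523.

A. Joffe (1974), On a set of almost deterministic $k$-independent random variables. Ann. Probab. **2**, 161–162.

D.A. Levin and Y. Peres (2017), Markov chains and mixing times, 2nd ed. American Mathematical Society, Providence.

R. Meka and D. Zuckerman (2013), Pseudorandom generators for polynomial threshold functions. SIAM J. Comput. **42**, 1275–1301.

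I. Murray and L.T. Elliott (2012), Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187.

N. Nisan (1992), Pseudorandom generators for space-bounded computation. Combinatorica **12**, 449–461.

A.B. Owen (2026), Randomized quasi-Monte Carlo integration. arXiv:2608.17143.

A.B. Owen and S.D. Tribble (2005), A quasi-Monte Carlo Metropolis algorithm. Proc. Nat. Acad. Sci. **102**, 8844–8849.

J.G. Propp and D.B. Wilson (1996), Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures Algorithms **9**, 223–252.

G.O. Roberts, J.S. Rosenthal and P.O. Schwartz (1995), Convergence properties of perturbed Markov chains. Tech. Rep. 9515, Dept. of Statistics, University of Toronto. Published in J. Appl. Probab. **35** (1998), 1–11.

D. Rudolf and N. Schweizer (2018), Perturbation theory for Markov chains via Wasserstein distance. Bernoulli **24**, 2610–2639.
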